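\documentclass[11pt]{article}

\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Why Are ResNets No Worse than Linear Predictors?\\ A Short Proof}
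\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A residual unit followed by a linear output layer can represent every linear
predictor, but training it is a non-convex problem. Shamir (2018) proved that,
nevertheless, each $\epsilon$-approximate second-order stationary point of
bounded norm is at most $O(\epsilon+\epsilon^{1/4})$ worse than any fixed linear
predictor. His proof treats zero and nonzero output weights separately, and
joins the two estimates by a threshold argument. Later proofs that we know of
cover only exact local minima or exact critical points. We prove the full
quantitative theorem from the tangent inequality for the loss and one use of the
parallelogram law. The proof has no case analysis, and computes neither a
Hessian nor an eigenvalue. We also show that the exponent $1/4$ is optimal, and
that the same argument handles vector-valued outputs whose dimension is at most
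that of the input.
\end{abstract}

\section{Introduction}

A residual network, or ResNet \citep{he2016deep}, is assembled from units which
add a learned correction to their input. With one such unit and a linear output
layer, the network computes
\[
\bx~\mapsto~\bw^\top\left(\bx+Vf_{\theta}(\bx)\right),
\]
where $f_\theta$ may itself be a deep nonlinear network. Setting $V=\zero$ leaves
a linear predictor, so the best network of this form is at least as good as the
best linear predictor. Local search, however, only promises a point where the
gradient is small and the Hessian is almost positive semidefinite. Why should
such a point inherit the guarantee?

The main theorem of \citet[Thm.~3]{shamir2018} says that it does, up to an
explicit error. Its proof has three parts. The first is a lower bound on the
gradient, which degenerates as $\bw\to\zero$. The second concerns $\bw=\zero$
alone: the Hessian is computed block by block, the least eigenvalue of a bordered
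submatrix is found, and interlacing is applied. The third transports the value,
gradient and Hessian from $\bw=\zero$ to $\norm{\bw}\leq\delta$, and tunes
$\delta$ against the first bound.

In this paper, we replace all three parts by one argument, which is valid for
every $\bw$. Convexity of the loss gives a quadratic function that lies below the
objective everywhere, and touches it at the point under study. The quadratic term
is described by a single vector $\bq$. Evaluating the lower bound at a linear
predictor shows that we need only bound $\norm{\bq}$, and the parallelogram law
does so in a few lines.

\secref{sec:setting} fixes the notation, and \secref{sec:main} states the
theorem. \secref{sec:rate} shows that its exponent cannot be improved. The proof
is in \secref{sec:proofs}, and relies only on elementary calculus and linear
algebra. Appendix~\ref{app:vec} extends it to several outputs. We do not revisit
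Shamir's separate result on stochastic gradient descent, which concerns a
different architecture.

\subsection*{Related Work}

The closest work after \citet{shamir2018} is that of
\citet{kawaguchi2019depth}. They give a short proof for exact local minima, which
allows several outputs and compares with all linear predictors on the features
$(\bx,f_\theta(\bx))$. In our notation, they show that $\bq=\zero$. They split
into cases by the rank of the output layer, and in the deficient case perturb $V$
to obtain other local minima. This step needs an actual local minimum, and they
point out that approximate stationary points require more.
\citet{kawaguchi2019every} place the result for local minima in a general
framework, and \citet{yun2019deep} study exact critical points of networks with
several residual units, under geometric conditions. We know of no earlier proof
of the quantitative theorem besides the original.

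Several of our ingredients are borrowed. \eqref{eq:gap} below rearranges the
convexity calculation in Lemma~1 of \citet{shamir2018}, without dividing by
$\norm{\bw}^2$. His analysis at $\bw=\zero$ also uses the vector $\bq$, and the
absence of curvature in $V$ there. The plan of controlling $\bq$ at every $\bw$
is a quantitative form of that of \citet{kawaguchi2019depth}. Testing a Hessian
along rank-one directions is standard in low-rank optimization.
\citet{bhojanapalli2018} treat approximate stationary points of factorized,
penalized semidefinite programs. \citet{ha2018} scale the perturbations of two
factors unequally, as we do, to show that the unfactorized gradient vanishes at
exact, rank-deficient second-order stationary points. Our contribution is to
combine these ideas into a single estimate, which does not ask whether $\bw$ is
zero, small or large.

\section{Setting and Preliminaries}\label{sec:setting}

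We write $\norm{\cdot}$ for the Euclidean norm of a vector or the spectral norm
of a matrix, and $\norm{\cdot}_{Fr}$ for the Frobenius norm. Let $(\bx,y)$ have
an arbitrary distribution, with $\bx\in\R^d$, and let $f_\theta$ take values in
$\R^m$. For $\bw,\bu\in\R^d$ and $V\in\R^{d\times m}$, the risks of the network
and of a linear predictor are
\[
F(\bw,V,\theta)=\E\left[\ell\left(\bw^\top(\bx+Vf_\theta(\bx));y\right)\right],
\qquad
F_{lin}(\bu)=\E\left[\ell(\bu^\top\bx;y)\right]=F(\bu,\zero,\theta).
\]

\begin{assumption}\label{ass:loss}
Each function $\ell(\cdot\,;y)$ is convex and differentiable, and the
expectations defining $F$ are finite.
\end{assumption}

This assumption is in force throughout. We never differentiate in $\theta$.
All derivatives and Lipschitz conditions refer to
$F_\theta(\bw,V):=F(\bw,V,\theta)$ with $\theta$ fixed, where a pair $(\bw,V)$ is
regarded as a Euclidean vector of squared length
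$\norm{\bw}^2+\norm{V}_{Fr}^2$. The following notion is from \citet{shamir2018}.

\begin{definition}[$\epsilon$-SOPSP]
Suppose that $\nabla^2F_\theta$ exists and is $\mu_2$-Lipschitz on an open set
$\Mcal$ of parameters. We call $(\bw,V,\theta)\in\Mcal$ an
\emph{$\epsilon$-second-order partial stationary point} on $\Mcal$ when
\[
\norm{\nabla F_\theta(\bw,V)}\leq\epsilon
\qquad\text{and}\qquad
\nabla^2F_\theta(\bw,V)\succeq-\sqrt{\mu_2\epsilon}\,I~.
\]
\end{definition}

\section{Competitiveness of Approximate Stationary Points}\label{sec:main}

Here is Shamir's theorem, with an explicit error term.

\begin{theorem}\label{thm:main}
Let $b,r,\mu_1,\mu_2>0$ and $\epsilon\geq0$. Let $\Mcal$ be an open set of
parameters such that
\begin{itemize}
\item $\norm{\bw}\leq b$ and $\norm{V}\leq b$ on $\Mcal$;
\item $\nabla F_\theta$ is $\mu_1$-Lipschitz and $\nabla^2F_\theta$ is
$\mu_2$-Lipschitz on $\Mcal$;
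\item $(\zero,V,\theta)\in\Mcal$ whenever $(\bw,V,\theta)\in\Mcal$.
\end{itemize}
Then every $\epsilon$-SOPSP $(\bw,V,\theta)$ on $\Mcal$ satisfies
\[
F(\bw,V,\theta)~\leq~\min_{\norm{\bu}\leq r}F_{lin}(\bu)+(b+r)\epsilon
+br\left(3\sqrt{\mu_2\epsilon}+\sqrt{2\mu_1}\,\sqrt[4]{\mu_2\epsilon}\right).
\]
\end{theorem}

This contains Thm.~3 of \citet{shamir2018} in full. Each hypothesis above is
among his (the set in the third is misprinted there as $\mathcal{W}$). We do not
need $\Mcal$ to be convex, or $F_\theta$ itself to be Lipschitz. As for the
conclusion, $\sqrt{\epsilon}\leq\epsilon+\sqrt[4]{\epsilon}$ and the AM--GM
inequality bound our error term by
\[
(\epsilon+\sqrt[4]{\epsilon})\cdot\big(b+r+br(2+\mu_1+2\mu_2)\big).
\]
This has the form asserted there, including the fact that the polynomial is at
most linear in each parameter. The case $\epsilon=0$ gives his corollary on local
minima.

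\begin{corollary}\label{cor:local}
If $\nabla F_\theta$ and $\nabla^2F_\theta$ are Lipschitz on each bounded set of
parameters, then the value of $F$ at any local minimum is at most
$\inf_{\bu}F_{lin}(\bu)$.
\end{corollary}

\section{Effect of the Accuracy Parameter}\label{sec:rate}

The fourth root in \thmref{thm:main} is unavoidable, even for the squared loss
in one dimension. The next example shows this, and plays no part in the proof.

\begin{example}
Let $0<\alpha\leq1$, let $y$ be uniform on $\{-1,1\}$, and take $x=\alpha y$,
$f(x)=1-x$ and $\ell(p;y)=\frac12(p-y)^2$. Then
\[
F(w,v)=\tfrac12w^2v^2+\tfrac12\big(\alpha w(1-v)-1\big)^2 .
\]
On $\Mcal=(-2,2)^2$, the hypotheses of \thmref{thm:main} hold with $b=2$, $r=1$
and constants $\mu_1,\mu_2$ independent of $\alpha$. At $(0,1)$ the gradient
vanishes, and the quadratic form of the Hessian is
$(s,t)\mapsto s^2+2\alpha st\geq-\alpha^2t^2$. Hence this point is an
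$\epsilon$-SOPSP for $\epsilon=\alpha^4/\mu_2$, while
\[
F(0,1)-F_{lin}(1)~=~\alpha-\tfrac12\alpha^2~\geq~\tfrac12\sqrt[4]{\mu_2\epsilon}~.
\]
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \thmref{thm:main}}

A $0$-SOPSP is an $\epsilon$-SOPSP for all $\epsilon>0$, so we may assume that
$\gamma:=\sqrt{\mu_2\epsilon}$ is positive. At the given point $(\bw,V,\theta)$,
put
\[
\bz=\bx+Vf_\theta(\bx),\qquad g=\ell'(\bw^\top\bz;y),\qquad
\bp=\E[g\,\bz],\qquad \bq=\E[g\,f_\theta(\bx)],\qquad \rho=\norm{\bq}.
\]
Adding $(\ba,B)$ to $(\bw,V)$ adds $\ba^\top\bz+(\bw+\ba)^\top Bf_\theta(\bx)$ to
the prediction. Since $\ell$ lies above its tangent, taking
expectations\footnote{Both $\bp$ and $\bq$ exist. Indeed, the tangent inequality
bounds $g\cdot(\ba^\top\bz+(\bw+\ba)^\top Bf_\theta(\bx))$ from above by a
difference of two integrable losses. With $\be_i$ denoting standard basis
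vectors, the choices $(\ba,B)=(\pm\be_i,\zero)$ show that $g\bz$ is integrable,
and then $(\be_1-\bw,\pm\be_1\be_j^\top)$ do the same for $gf_\theta(\bx)$.}
gives
\begin{equation}\label{eq:tangent}
F_\theta(\bw+\ba,V+B)~\geq~F_\theta(\bw,V)+\ba^\top\bp+(\bw+\ba)^\top B\bq
\qquad\text{for all }(\ba,B).
\end{equation}
Equality holds at $(\ba,B)=(\zero,\zero)$. The left side minus the right is
therefore minimized there, and has zero gradient and positive semidefinite
Hessian. Writing $H(\ba,B)$ for the quadratic form of $\nabla^2F_\theta(\bw,V)$
in the direction $(\ba,B)$, this says that
\begin{equation}\label{eq:touch}
\nabla F_\theta(\bw,V)=(\bp,\bw\bq^\top)
\qquad\text{and}\qquad
H(\ba,B)\geq2\ba^\top B\bq~.
\end{equation}
In particular, $\norm{\bp}\leq\epsilon$ and $\norm{\bw}\rho\leq\epsilon$. For any
$\norm{\bu}\leq r$, the choice $(\ba,B)=(\bu-\bw,-V)$ in \eqref{eq:tangent} yields
\begin{equation}\label{eq:gap}
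F_\theta(\bw,V)-F_{lin}(\bu)~\leq~(\bw-\bu)^\top\bp+\bu^\top V\bq
~\leq~(b+r)\epsilon+br\rho~.
\end{equation}

It remains to bound $\rho$. Take any unit vector $\be\in\R^d$, and set
$\ba=\gamma\be$ and $B=\be\bq^\top$, so that $\norm{B}_{Fr}=\rho$. Like every
quadratic form, $H$ obeys the parallelogram law
\[
H(\ba,B)+H(\ba,-B)~=~2H(\ba,\zero)+2H(\zero,B).
\]
We bound its four terms in turn:
\begin{equation}\label{eq:four}
\begin{aligned}
H(\ba,B)&\geq2\gamma\rho^2
&&\text{by \eqref{eq:touch}},\\
H(\ba,-B)&\geq-\gamma(\gamma^2+\rho^2)
&&\text{as the point is an $\epsilon$-SOPSP},\\
H(\ba,\zero)&\leq\mu_1\gamma^2
&&\text{as $\nabla F_\theta$ is $\mu_1$-Lipschitz},\\
H(\zero,B)&\leq\mu_2\norm{\bw}\rho^2\leq\gamma^2\rho\quad
&&\text{as $\nabla^2F_\theta$ is $\mu_2$-Lipschitz}.
\end{aligned}
\end{equation}
The last line compares with the Hessian at $(\zero,V)$, whose form vanishes in
the direction $(\zero,B)$ because $F_\theta(\zero,\cdot)$ is constant.
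Substituting and dividing by $\gamma$, we get
$\rho^2-\gamma^2\leq2\mu_1\gamma+2\gamma\rho$, that is,
$(\rho-\gamma)^2\leq2\mu_1\gamma+2\gamma^2$. Hence
$\rho\leq3\gamma+\sqrt{2\mu_1\gamma}$, and \eqref{eq:gap} gives the theorem.
\qed

\subsection{Proof of Corollary \ref{cor:local}}

Given a local minimum $(\bw,V,\theta)$, choose $b>\max\{\norm{\bw},\norm{V}\}$.
The set of $(\bw',V',\theta')$ with $\norm{\bw'}<b$, $\norm{V'}<b$ and
$\norm{\theta'-\theta}<1$ satisfies the hypotheses of \thmref{thm:main} for some
$\mu_1,\mu_2$, and the local minimum is a $0$-SOPSP on it. Apply the theorem with
$\epsilon=0$, and let $r\to\infty$. \qed

\appendix

\section{Vector-Valued Outputs}\label{app:vec}

\citet{shamir2018} asked whether his theorem extends to networks
$\bx\mapsto W(\bx+Vf_\theta(\bx))$ with $W\in\R^{k\times d}$.
\citet{kawaguchi2019depth} answered this for exact local minima when
$k\leq\min\{d,m\}$. The proof in \secref{sec:proofs} gives the quantitative
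version for all $k\leq d$, once $\be$ is chosen suitably.

Let the loss satisfy Assumption~\ref{ass:loss} on $\R^k$, and define $F$,
$F_{lin}$ and $\epsilon$-SOPSP as before. We write $\norm{\cdot}_*$ for the
nuclear norm, and $\inner{\cdot,\cdot}$ for the Frobenius inner product.

\begin{theorem}\label{thm:vec}
Let $k\leq d$, $b,r,\mu_1,\mu_2>0$ and $\epsilon\geq0$. Let $\Mcal$ be an open set
on which $\norm{W}_{Fr}\leq b$, $\norm{V}\leq b$, $\nabla F_\theta$ is
$\mu_1$-Lipschitz and $\nabla^2F_\theta$ is $\mu_2$-Lipschitz. If $k=d$, assume
also that $\Mcal$ is closed under $W\mapsto W(I-\be\be^\top)$ for every unit
vector $\be$. Then every $\epsilon$-SOPSP $(W,V,\theta)$ on $\Mcal$ satisfies
\[
F(W,V,\theta)~\leq~\min_{\norm{U}_*\leq r}F_{lin}(U)+(b+r)\epsilon
+br\left(3\sqrt{\mu_2\epsilon}+\sqrt{2\mu_1}\,\sqrt[4]{\mu_2\epsilon}\right).
\]
\end{theorem}

\begin{proof}
Keep $\gamma>0$, $\bz$ and $H$ as before. Put $\bg=\nabla\ell(W\bz;y)$,
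$P=\E[\bg\bz^\top]$, $Q=\E[\bg f_\theta(\bx)^\top]$ and $\rho=\norm{Q}$. These
expectations exist for the same reason as in the scalar case, and the tangent
inequality now reads
\[
F_\theta(W+A,V+B)~\geq~F_\theta(W,V)+\inner{A,P}+\inner{(W+A)B,Q}.
\]
Thus $\nabla F_\theta(W,V)=(P,W^\top Q)$ and $H(A,B)\geq2\inner{AB,Q}$. For
$\norm{U}_*\leq r$, taking $(A,B)=(U-W,-V)$ gives
\[
F_\theta(W,V)-F_{lin}(U)~\leq~\inner{W-U,P}+\inner{UV,Q}~\leq~(b+r)\epsilon+br\rho~.
\]
Let $\be$ be a unit vector minimizing $\sigma=\norm{W\be}$. If $k<d$ then
$\sigma=0$, and if $k=d$ then $\sigma$ is the least singular value of $W^\top$.
Either way, $\sigma\rho\leq\norm{W^\top Q}\leq\epsilon$. Choose a unit vector
$\bs\in\R^k$ with $\norm{Q^\top\bs}=\rho$, and set $A=\gamma\bs\be^\top$ and
$B=\be\bs^\top Q$. Then $\norm{A}_{Fr}=\gamma$, $\norm{B}_{Fr}=\rho$ and
$\inner{AB,Q}=\gamma\rho^2$, so the first three bounds of \eqref{eq:four} hold
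with $A$ in place of $\ba$.

For the fourth, let $W_0=W(I-\be\be^\top)$. The point $(W_0,V,\theta)$ lies in
$\Mcal$, at distance $\sigma$ from $(W,V,\theta)$. Since $W_0B=\zero$, the
function $t\mapsto F_\theta(W_0,V+tB)$ is constant. Therefore
$H(\zero,B)\leq\mu_2\sigma\rho^2\leq\gamma^2\rho$. The parallelogram law again
gives $\rho\leq3\gamma+\sqrt{2\mu_1\gamma}$.
\end{proof}

With $k=1$, this shows that the third hypothesis of \thmref{thm:main} can be
dropped whenever $d\geq2$.

\end{document}
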